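# The Minimal Number of Constant Actions for Practical Stabilization: An Asymptotic Data-Rate Theorem for Static Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many constant actions an actuator must realize so that a static state feedback can practically stabilize a stabilizable discrete-time linear system of order $n$. A volume argument requires at least $M$ actions, where $M$ is the product of the moduli of the unstable eigenvalues. We prove that $(1+o(1))M$ suitably designed actions suffice along every family of systems with $M\to\infty$ and $M^{1/n}$ bounded away from one. The bound depends neither on the radius of the ball of initial states nor on that of the target ball. For an arbitrary stabilizable system, the minimum is within a factor $O(n^4\log^2(2nM))$ of $M$. If the eigenvalues of modulus at least one have geometric multiplicity one, then $M+O(n^2\log(2nM))$ actions suffice to keep a bounded neighborhood of the origin robustly invariant. The proofs are probabilistic and give no uniform bound on the transient.

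## 1. Introduction

Pumps, valves and thrusters often have a fixed list of operating points, and every additional point has a hardware cost. It is therefore natural to ask how short this list can be.

For passive systems in continuous time, Almuzakki, Jayawardhana and Tanwani [1] use a nearest-action rule with the origin and the vertices of a simplex as actions. Together with Vakis, they extend this set along rays in [2]. Their aim is exponential convergence, under a positive-realness assumption, with a number of actions that grows only linearly with the input dimension. Both papers allow arbitrarily fast switching. We study the minimal number of actions when each one is held for a sampling period and the sampled system is any stabilizable linear system.

The benchmark is the data-rate theorem [3, 4, 5], by which a channel in the feedback loop must carry at least $\log_2M$ bits per step. Here $M$ is the product of the moduli of the unstable eigenvalues. The schemes that approach this rate use a decoder with memory or a clock. One symbol then stands for different actions at different times, so the actuator must realize more values than the channel carries.

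Static quantized feedback goes back to [6]. It has been studied through quadratic Lyapunov functions [7], trade-offs between complexity and performance [8], and invariance entropy [9, 10]. The elementary static designs can be far from the benchmark. For a fully actuated diagonal system with unstable eigenvalues $\lambda_i$, a product grid has $\prod_i\lceil|\lambda_i|\rceil$ points, which can exceed $M$ by an exponential factor.

The invariance problem is also related to the interior of self-affine sets. For an expanding matrix $A$, two digits give nonempty interior when their difference is a cyclic vector and $M\le2^{1/n}$ [11]. More than $M^2$ typical digits in $\mathbb R^n$ do so when $\|A^{-1}\|<1/2$ [12].

We show that the benchmark is asymptotically attained with no memory and no clock, in the regimes given in Corollary 1. Theorem 1 bounds the number of actions needed to bring one prescribed ball into another and keep it there, for every stabilizable system. Theorem 2 determines the number needed for invariance alone up to an additive $O(n^2\log(2nM))$, provided the eigenvalues of modulus at least one have geometric multiplicity one. We know of no earlier bounds with leading coefficient one in this generality. For single-input systems with many unstable modes, Proposition 1 shows that invariant ellipsoids cannot achieve them.

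As in [2], the action sets are irregular; here most actions are drawn at random. Random digits and second moments are classical tools for self-affine sets [13, 14], and the step that squares the uncovered volume is due to Rogers [15]. The main new ingredients are two determinant supermartingales. They control the dependence created by using the same actions at every step, and they need no norm or conditioning assumption on the system.

Section 2 formulates the problem and gives the lower bounds. Section 3 states and proves the main results. Section 4 contains an example, and Section 5 concludes.

## 2. Preliminaries and Problem Formulation

**Notation:** The Euclidean norm and its induced norm are written $\|\cdot\|$. The closed ball of radius $r$ about the origin is $\mathbb B_r$. The symbol $|\cdot|$ denotes the cardinality of a finite set and the volume of a body. Sums of sets are Minkowski sums. The constants $C,C_1,C_2,\dots$ and those implied by $O(\cdot)$ are absolute. We often use the fact that

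$$
\frac{\det(S+G)}{\det S}\le\frac{\det(S'+G)}{\det S'}\qquad\text{if } S\succeq S'\succ0,\ G\succeq0. \tag{1}
$$

### 2.1. Invariance and practical stabilization

Consider a stabilizable system

$$
x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U\subset\mathbb R^m. \tag{2}
$$

Let $M=\prod_i\max\{1,|\lambda_i|\}$, where $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $A$. Let $g$ be the largest geometric multiplicity of an eigenvalue of modulus at least one, with $g=1$ if there is none. Stabilizability gives $g\le m$, and $g=1$ for generic $A$.

Let $N_{\rm inv}$ be the least cardinality of a set $\mathcal U$ for which there are a map $\kappa:\mathbb R^n\to\mathcal U$, a bounded neighborhood $\Omega$ of the origin and a margin $\gamma>0$ such that

$$
Ax+B\kappa(x)+\mathbb B_\gamma\subset\Omega\qquad\text{for all }x\in\Omega. \tag{3}
$$

After scaling, (3) gives bounded trajectories for any prescribed bounds on the initial state and on an additive disturbance.

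For $R,\omega>0$, let $N_{\rm ps}(R,\omega)$ be the least cardinality under two further requirements. First, $\Omega\subset\mathbb B_\omega$. Second, all trajectories of (2) with $u_t=\kappa(x_t)$ and $x_0\in\mathbb B_R$ enter $\Omega$ within a common finite time. The actions may depend on $R$ and $\omega$.

### 2.2. Lower bounds

The first bound is classical.

**Lemma 1.** $M\le N_{\rm inv}\le N_{\rm ps}(R,\omega)$.

*Proof.* Let $(A_u,B_u)$ be the part of (2) with eigenvalues of modulus at least one. Let $\Omega_u$ be the projection of $\Omega$ along the stable subspace. Then $A_u\Omega_u\subset\Omega_u-B_u\mathcal U$. Comparing outer volumes gives $M\le|\mathcal U|$. The second inequality holds by definition. □

An upper bound must also contain a term that grows with $n$. Take $A=aI$ with $a>1$, and $B=I$. Any $n$ actions lie in a hyperplane $\xi^\top u=c$, and then $\xi^\top x+c/(a-1)$ is multiplied by $a$ at each step. Hence $N_{\rm inv}\ge n+1$, however close $M$ is to one.

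**Proposition 1.** *Let $m=1$, $n\ge2$ and $|\det A|=M>1$. If a feedback with values in a finite set $\mathcal U$ leaves a centered ellipsoid invariant, then $|\mathcal U|\ge\frac14(M-1)\ln n$.*

*Proof.* After changing coordinates and scaling the input, the ellipsoid is $\mathbb B_1$ and $B$ is the first unit vector. Thus $A\mathbb B_1\subset\mathbb B_1-B\mathcal U$.

For some $\ell,r>0$ with $\ell r^{n-1}=M$, the section of $A\mathbb B_1$ at first coordinate $s\in(-\ell,\ell)$ has the volume of a ball of radius $r\sqrt{1-s^2/\ell^2}$. Comparing sections gives

$$\operatorname{dist}(s,-\mathcal U)^2\le1-r^2+r^2s^2/\ell^2.$$

Hence $r\le1$ and $t:=\ell/M\ge1$. Moreover, $1-r^2\le2\ln t/(n-1)\le t^2/(n-1)$. So each $s$ is within

$$f(s)=\big(t^2/(n-1)+s^2/\ell^2\big)^{1/2}$$

of some $c\in-\mathcal U$.

Since $f$ is $1/\ell$-Lipschitz, $|s-c|\le f(s)$ implies $f(c)/(1+1/\ell)\le f(s)\le f(c)/(1-1/\ell)$. The points served by one $c$ therefore contribute at most $2(M+1)/(M-1)$ to $\int ds/f$. The claim follows because

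$$
\int_{-\ell}^{\ell}\frac{ds}{f(s)}=2Mt\operatorname{arsinh}\frac{\sqrt{n-1}}{t}\ge2M\operatorname{arsinh}\sqrt{n-1}\ge M\ln n.\qquad\square
$$

### 2.3. Normalization

Lemmas 2–5 use the following assumption, which is removed in Section 3.5.

**(A0)** The pair $(A,B)$ is controllable, all eigenvalues of $A$ have modulus at least one, and $B$ has $g$ columns.

We call the step from time $k-1$ to time $k$ *slot $k$*. With $B_k=A^{-k}B$,

$$
A^{-t}x_t=x_0+\sum_{k=1}^tB_ku_{k-1}. \tag{4}
$$

For $0<\rho<1$, put

$$
Z=\rho A^{-1},\qquad \mu=M\rho^{-n},\qquad S_k=\sum_{l>k}\rho^{2l}B_lB_l^\top\succ0 .
$$

Choose coordinates in which $S_0=I$. Then $S_k=Z^k(Z^k)^\top$ and $Z(I+BB^\top)Z^\top=I$. Consequently

$$
\det S_k=\mu^{-2k},\qquad Z^\top Z=(I+BB^\top)^{-1},\qquad\det(I+B^\top B)=\mu^2. \tag{5}
$$

Throughout the paper we write

$$
\Lambda=\log_2(2nM),\qquad\chi=(2-M^{-2/g})^{g/2},\qquad\text{so that}\quad 1\le\chi\le\min\{M,2^{g/2}\}.
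$$

Given a bound on the block length $H$, we always take $\rho$ so close to one that

$$
\rho^{-2H}\le1+1/n,\qquad\mu\le M+1,\qquad e\,(2-\mu^{-2/g})^{g/2}\le3\chi. \tag{6}
$$

In particular, $\|B_k\|\le\sqrt2$ for $k\le H$.

## 3. Analysis of the Minimal Number of Actions

**Theorem 1.** *For every stabilizable system (2) and all $R,\omega>0$,*

$$
M\le N_{\rm ps}(R,\omega)\le(1+C\varepsilon)^2M,\qquad\varepsilon=n^2\Lambda\sqrt{\chi/M}.
$$

**Theorem 2.** *For every stabilizable system (2) with $g=1$,*

$$
M\le N_{\rm inv}\le M+Cn^2\log_2(2nM).
$$

Since $\chi\le M$, Theorem 1 always determines $N_{\rm ps}$ within a factor $O(n^4\Lambda^2)$. It is asymptotically exact in the following regimes.

**Corollary 1.** *Along a sequence of stabilizable systems, $N_{\rm ps}(R,\omega)/M\to1$ uniformly in $R$ and $\omega$ if either*

1. *$g$ is bounded and $M/(n^4\log^2(2n))\to\infty$, or*
2. *$M\to\infty$ and $M\ge a^n$ for a fixed $a>1$.*

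*Proof.* In the first case $\chi$ is bounded, so $\varepsilon\to0$.

In the second case, put $y=(2/g)\ln M\ge2\ln a$ and $f(y)=\ln(2-e^{-y})$. The function $f$ is strictly concave, with $f(0)=0$ and $f'(0)=1$. Hence $\chi=M^{f(y)/y}\le M^{1-c}$ for some $c=c(a)>0$. Since $n\le\ln M/\ln a$, again $\varepsilon\to0$. □

The proofs work with blocks of $H$ slots. The first $T$ slots use $N$ random actions. The next $L$ slots use a few extra actions to close the gaps that the random ones leave.

### 3.1. From a determinant bound to an action set

Let $d_1,\dots,d_N\in\mathbb R^g$ be independent centered Gaussian vectors with covariance $\sigma^2I$, where $\sigma\ge1$. For a word $w:\{1,\dots,T\}\to\{1,\dots,N\}$, put

$$X_w=\sum_{k=1}^TB_kd_{w(k)}.$$

For fixed words $w,w'$, let $\Sigma=\Sigma(w,w')$ be the covariance of $X_w-X_{w'}$.

**Lemma 2.** *Assume (A0). Suppose that two independent words, drawn from a common distribution, satisfy*

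$$
\mathbb E\det(S_H+\Sigma)^{-1/2}\le4^n, \tag{7}
$$

*and that*

$$
C_1n^2\log_2(2nHMN\sigma)\le L\le H-T. \tag{8}
$$

*Then there is a set $\mathcal U_0\ni0$ of at most $N+2L+1$ actions that steers every $x_0\in\mathbb B_4$ to some $x_H\in\mathbb B_2$, using the zero action after slot $T+L$.*

*Proof.* Let $E=Z^H\mathbb B_1\subset\mathbb B_1$, and let $\mathcal X$ be the set of all $X_w$.

*Step 1: volume.* For fixed actions, put $p=\Pr_{w,w'}(X_w-X_{w'}\in2E)$. The indicator of $2E$ is at most $e^2\exp(-z^\top S_H^{-1}z/2)$. Gaussian integration, (5) and (7) give

$$
\mathbb E_d\,p\le e^2(\det S_H)^{1/2}\,\mathbb E\det(S_H+\Sigma)^{-1/2}\le e^24^n\mu^{-H}.
$$

By Markov's inequality we can fix actions with $p\le3e^24^n\mu^{-H}$ and $\sum_j\|d_j\|^2\le3Nn\sigma^2$.

The function $f=\mathbb E_w1_{X_w+E}$ satisfies $\int f=|E|$ and $\int f^2\le p|E|$. By Cauchy–Schwarz,

$$|\mathcal X+E|\ge|E|/p\ge|\mathbb B_1|/(23\cdot4^n).$$

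Also $\mathcal X+E\subset(-a,a)^n$ with $a=6nHN\sigma$. Since $|\mathbb B_1|\ge(2/n)^n$, this set fills a fraction at least $\alpha=(92na)^{-n}$ of the torus $\mathbb R^n/2a\mathbb Z^n$.

*Step 2: closing the gaps.* If a set $G$ misses a fraction $q$ of the torus, then $G\cup(G+z)$ misses a fraction $q^2$ on average over $z$. Hence there are $z_1,\dots,z_r\in[-a,a]^n$ such that $\mathcal X+E+\sum_i\{0,z_i\}$ misses a fraction at most $\exp(-\alpha2^r)$.

The set $E$ fills a fraction at least $(2M)^{-H}(na)^{-n}$. This exceeds the missed fraction for some $r=O(n\log_2(2nHMN\sigma))$. Then every translate of $E$ meets the covered set, so

$$
\mathbb R^n=\mathcal X+2E+\sum_{i=1}^r\{0,z_i\}+2a\mathbb Z^n .
$$

For a point of $\mathbb B_4$, the integer vector in this representation has entries of modulus at most $r+1$. Write these entries in binary. After adding at most $n(1+\log_2(r+1))$ vectors $z_i$, we obtain

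$$
\mathbb B_4\subset\mathcal X+2E+\sum_{i=1}^{r'}\{0,\pm z_i\}. \tag{9}
$$

If $C_1$ is large enough, (8) gives $nr'\le L$.

*Step 3: realization.* Give each $z_i$ its own $n$ consecutive slots among $T+1,\dots,T+L$. By controllability, some $n$ actions in these slots contribute exactly $z_i$ to (4). Let $\mathcal U_0$ consist of these actions, their negatives, zero and the $d_j$. Applying (9) to $-x_0$ gives an input with $x_H\in2A^HE=\rho^H\mathbb B_2$. □

### 3.2. The determinant bound for general systems

**Lemma 3.** *Assume (A0). Let $0<\eta\le1$, let $L$ be a positive multiple of $n$, and put*

$$
P=\lceil2n\Lambda/\eta\rceil+2,\qquad H=PL,\qquad T=H-2L,
$$

$$
N=T+\lceil(1+\eta)(M+1+3\chi T)\rceil,\qquad\sigma=(2H)^{n+3}.
$$

*Then (7) holds for the uniform distribution on injective words.*

*Proof.* Put $\delta=(2H)^{-2n-1}$ and $\nu=8H^2/\delta$, so that $\sigma^2\ge\nu H^2$.

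*Step 1: one increment per slot.* After relabeling the actions, $w(k)=k$ and $w'$ is the restriction of a uniform permutation $\pi$ of $\{1,\dots,N\}$. Put $\bar B_j=B_j$ for $j\le T$ and $\bar B_j=0$ otherwise. Then

$$
\Sigma=\sigma^2\sum_{j=1}^N(\bar B_{\pi(j)}-\bar B_j)(\bar B_{\pi(j)}-\bar B_j)^\top .
$$

For $k\le T$, let $\tau(k)$ be the first term of $\pi(k),\pi^2(k),\dots$ that is at least $k$. It is reached within $k$ steps and is determined by $\pi(1),\dots,\pi(k)$.

Given $\pi(1),\dots,\pi(k-1)$, the variable $\tau(k)$ is uniform on $\{k,\dots,N\}$. Indeed, each of the $N-k+1$ unused values of $\pi(k)$ starts a path along the known values of $\pi$ that ends in this set. Injectivity prevents two such paths from merging.

Put $D_k=B_k-\bar B_{\tau(k)}$. Telescoping along the path from $k$ to $\tau(k)$ and applying Cauchy–Schwarz gives $\sigma^2D_kD_k^\top\preceq T\Sigma$. Therefore

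$$
S_H+\Sigma\succeq W_*:=S_H+\nu\sum_{k\le T}D_kD_k^\top. \tag{10}
$$

*Step 2: a supermartingale.* Put $W_0=I$ and, for $1\le k\le T$,

$$
Q_k=S_k+\nu\sum_{l<k}D_lD_l^\top,\qquad W_k=Q_k+\nu D_kD_k^\top .
$$

Since $W_{k-1}=Q_k+\rho^{2k}B_kB_k^\top$,

$$
r_k^2:=\frac{\det W_{k-1}}{\det W_k}=\frac{\det(I+\rho^{2k}B_k^\top Q_k^{-1}B_k)}{\det(I+\nu D_k^\top Q_k^{-1}D_k)} .
$$

Call slot $k$ *quiet* if $B_kB_k^\top\preceq\delta Q_k$, and *active* otherwise. This is decided by $\pi(1),\dots,\pi(k-1)$. In a quiet slot, $r_k\le(1+\delta)^{n/2}\le e^{1/H}$. In an active slot there are three cases.

(a) If $\tau(k)=k$, then $r_k\le\mu$ by (1) and (5).

(b) If $\tau(k)>T$, then $D_k=B_k$. Since $B_k^\top Q_k^{-1}B_k$ has an eigenvalue larger than $\delta$, we get $r_k^2\le(1+\delta)/(1+\nu\delta)\le(2H)^{-2}$.

(c) If $k<\tau=\tau(k)\le T$, then $B_k=D_k+B_\tau$. Hence

$$
B_k^\top Q_k^{-1}B_k\preceq(1+n)D_k^\top Q_k^{-1}D_k+(1+1/n)B_\tau^\top S_k^{-1}B_\tau .
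$$

By (5) and (6),

$$
B_\tau^\top S_k^{-1}B_\tau=\rho^{-2\tau}(Z^{\tau-k}B)^\top Z^{\tau-k}B\preceq(1+1/n)B^\top(I+BB^\top)^{-1}B .
$$

Let $y_1,\dots,y_g$ be the eigenvalues of $(I+B^\top B)^{-1}$, whose product is $\mu^{-2}$. Using $\nu\ge1+n$, (1) and the arithmetic–geometric mean inequality, we obtain

$$
r_k^2\le(1+1/n)^{2g}\prod_i(2-y_i)\le e^2(2-\mu^{-2/g})^g\le9\chi^2 .
$$

In an active slot, the conditional expectation of $(1+\eta)r_k$ is therefore at most

$$
(1+\eta)\Big(\frac{\mu+3\chi T}{N-T}+\frac1{2H}\Big)\le1+\frac1H .
$$

Let $b$ be the number of active slots. Taking conditional expectations slot by slot gives

$$
\mathbb E\big[(1+\eta)^b(\det W_T)^{-1/2}\big]\le e. \tag{11}
$$

*Step 3: the last $2L$ slots.* We claim that for every $\pi$,

$$
(\det W_T/\det W_*)^{1/2}\le2^{n/2}(1+\eta)^b. \tag{12}
$$

By (1) and (5), the left side is at most $\mu^{2L}$. If no $n$ consecutive slots are quiet, then $b\ge T/n\ge2L\Lambda/\eta$. In that case $(1+\eta)^b\ge2^{\eta b}\ge\mu^{2L}$, as required.

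Otherwise, let the slots $k_0,\dots,k_0+n-1$ be quiet, and put $G=\sum_{l=k_0}^HB_lB_l^\top$. In each of these slots $Q_k\preceq W_*+G$, so $B_kB_k^\top\preceq\delta(W_*+G)$.

For $0\le j\le H$ we have

$$
A^{-j}=\sum_{i=0}^{n-1}c_{ji}A^{-i},\qquad\sum_i|c_{ji}|\le(2H)^n .
$$

To see this, apply Newton interpolation to $z^j$ at the eigenvalues of $A^{-1}$, counted with multiplicity. These lie in the closed unit disc. So the $i$th divided difference has modulus at most $\binom ji\le H^i$, and the coefficients of the $i$th Newton polynomial have absolute sum at most $2^i$.

It follows that $G\preceq H(2H)^{2n}\delta(W_*+G)=\frac12(W_*+G)$. Hence $G\preceq W_*$ and $W_T\preceq2W_*$, which proves (12).

Finally, (10)–(12) bound the expectation in (7) by $e\,2^{n/2}\le4^n$. □

### 3.3. A sharper determinant bound for one input

Injective words cost about $T$ additional actions. With one input we can allow all words.

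**Lemma 4.** *Assume (A0) and $g=1$. There is an absolute constant $c_0$ with the following property. Put $N=\lceil M+2+c_0^2n^2\rceil$. For every integer $L\ge1$ there are $\sigma\in[1,N]$ and $T$, with $H=T+L\le(C_2nML)^4$, such that (7) holds for the uniform distribution on all words.*

*Proof.* Put $\bar H=(C_2nML)^4$ and impose (6) with $\bar H$ in place of $H$. Let $s=1/(8M^2)$ and $p=1+s$. Then $\mu^p\le M+2$, so $N\ge\mu^p+c_0^2n^2$. Define $\sigma$ by $\sigma^{-p}=c_0n^2/N$.

*Step 1: one slot.* Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. Put

$$
Y_k=\sigma\sum_{l\le k}B_l(e_{w(l)}-e_{w'(l)})^\top,\qquad W_k=S_k+Y_kY_k^\top ,
$$

so that $\Sigma=Y_TY_T^\top$. Fix the letters before slot $k\le\bar H$, and write

$$
Y=Y_{k-1},\quad Q=S_k+YY^\top,\quad\Pi=Y^\top Q^{-1}Y,\quad\beta=\sigma^2B_k^\top Q^{-1}B_k,\quad\theta=\rho^{2k}/\sigma^2 .
$$

Then $0\preceq\Pi\preceq I$, $\operatorname{tr}\Pi\le n$ and $1+\theta\beta\le\mu^2$. Also $\theta\le1/c_0$, and $\theta^{p/2}$ lies between $c_0n^2/(2N)$ and $c_0n^2/N$.

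Let $(i,j)=(w(k),w'(k))$, $v=e_i-e_j$ and $\psi=\sigma B_k^\top Q^{-1}Yv$. We have

$$\mathbb E\psi=0,\qquad\mathbb E\psi^2\le2\beta/N,\qquad\psi^2\le2\beta.$$

The determinant formula for a rank-two update gives

$$
\varphi:=\frac{\det W_k}{\det Q}=(1+\psi)^2+\beta\,v^\top(I-\Pi)v,\qquad r^2:=\frac{\det W_{k-1}}{\det W_k}=\frac{1+\theta\beta}{\varphi}.
$$

The quadratic forms $W_k$ and $Q$ agree on the orthogonal complement of $B_k$. By the cofactor formula and $W_k\succeq S_k$,

$$
\varphi=\frac{B_k^\top Q^{-1}B_k}{B_k^\top W_k^{-1}B_k}\ge\frac{\theta\beta}{\mu^2}. \tag{13}
$$

Call a pair $i\ne j$ *exceptional* if both $\Pi_{ii}$ and $\Pi_{jj}$ exceed $1/8$, and *regular* otherwise. Exceptional pairs have probability at most $64n^2/N^2$. For a regular pair with, say, $\Pi_{ii}\le1/8$,

$$
v^\top(I-\Pi)v\ge\big(e_i^\top(I-\Pi)v\big)^2\ge\big(1-\sqrt{2\Pi_{ii}}\big)^2\ge1/4 .
$$

*Step 2: $\mathbb Er^p\le1$ when $c_0$ is large.* We distinguish three ranges of $\beta$.

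(a) Let $\beta\le1/8$. Then $|\psi|\le1/2$, and Taylor's formula gives $\mathbb E(1+\psi)^{-p}\le1+O(\beta/N)$. Every pair satisfies $\varphi^{-p/2}\le(1+\psi)^{-p}$. For regular pairs, which have probability at least $1/2$, the mean value theorem improves this bound by $\beta/72$. Hence

$$\mathbb Er^p\le(1+\theta\beta)\big(1+O(\beta/N)-\beta/144\big)\le1.$$

(b) Let $1/8<\beta\le1/\theta$. A regular pair with $|\psi|\le\beta/16$ has $\varphi\ge1+\beta/8$, so $r^2\le129/130$. The other regular pairs and the pairs $i=j$ have $r^2\le64$, and their total probability is $O(1/N)$ by Chebyshev's inequality. By (13), exceptional pairs have $r^p\le16\mu^p\theta^{-p/2}\le32N^2/(c_0n^2)$. Hence

$$\mathbb Er^p\le(129/130)^{1/2}+O(1/c_0)\le1.$$

(c) Let $\beta>1/\theta$. Then $r^2$ is at most $\mu^2$ when $i=j$, at most $8\theta$ for regular pairs, and at most $2\mu^2$ for exceptional pairs. Hence

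$$\mathbb Er^p\le\big(\mu^p+(8c_0+128)n^2\big)/N\le1.$$

Since $W_0=I$, we conclude that

$$
\mathbb E(\det W_T)^{-p/2}\le1\qquad\text{for all }T\le\bar H. \tag{14}
$$

*Step 3: the last $L$ slots.* Put $a=5N^2\bar H^2$ and $\delta=a^{-n}(2M)^{-4L/s}$. The numbers $\det(S_k+\delta I)$ decrease with $k$ and lie in $[\delta^n,2^n]$. So there is a positive multiple $T$ of $L$ such that

$$
\det(S_T+\delta I)\le2\det(S_{T+L}+\delta I),\qquad H:=T+L\le L\big(n\log_2(2/\delta)+2\big).
$$

The last bound is at most $\bar H$ if $C_2$ is large. The first inequality, together with $S_T\succeq S_H$, implies $S_T\preceq2(S_H+\delta I)$.

Let $W_*=S_H+\Sigma$, whose norm is at most $a$. If $W_*\succeq\delta I$, then $W_T\preceq5W_*$. Otherwise $\det W_*\le\delta a^n$. Since $\det W_T\le\mu^{2L}\det W_*$, in this case

$$
(\det W_*)^{-1/2}\le(\delta a^n)^{s/2}\mu^{pL}(\det W_T)^{-p/2}\le(\det W_T)^{-p/2}.
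$$

By (14) and Jensen's inequality, $\mathbb E(\det W_*)^{-1/2}\le5^{n/2}+1\le4^n$. □

### 3.4. Enlarging the region of attraction

Lemmas 2 and 3 leave the last $L$ slots of every block unused. We call these slots *free*.

**Lemma 5.** *Assume (A0), and let $H=PL$ with $L$ a multiple of $n$. For every bounded set $\mathcal K$ there are a set $\mathcal U_1$ of at most $6n^2\Lambda P$ actions and a multiple $t_1$ of $H$ with the following property. For each $x_0\in\mathcal K$, some input $v$ with values in $\mathcal U_1\cup\{0\}$, supported on the free slots up to $t_1$, satisfies*

$$x_0+\sum_{k\le t_1}B_kv_{k-1}\in\mathbb B_1 .$$

*Proof.* Put $F=A^n$. Choose a real Jordan basis $h_1,\dots,h_n$ for $F$, scaled so that row $i$ of $F$ has absolute sum at most $2|\lambda_i|^n$. Scale it further so that $K=\sum_i[-h_i,h_i]\subset\mathbb B_1$.

List the vectors $2^jh_i$, for $0\le j<\lceil\log_2(3|\lambda_i|^n)\rceil$, as $f_1,\dots,f_q$. Then $q\le3n\Lambda$. The set $\mathcal D=\{\sum_s\pm f_s\}$ satisfies $K+\mathcal D\supset K+FK$. By induction,

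$$
K+\sum_{j=0}^{J-1}F^j\mathcal D\supset\sum_{j=0}^JF^jK .
$$

The convex sets on the right increase to $\mathbb R^n$. Otherwise $\sum_j\|(F^j)^\top\xi\|$ would be finite for some $\xi\ne0$, which (A0) excludes. Fix $J$ so large that the right side contains $-\mathcal K$ and $J'=nJ/H$ is an integer. It remains to produce every signed sum of the vectors $F^jf_s$, $0\le j<J$, in free slots.

Write uniquely $nj=aH+bL+nc$, with $0\le a<J'$, $0\le b<P$ and $0\le c<L/n$. Give each pair $(s,b)$ its own run of $J'$ consecutive blocks, ending at slot $t_{sb}$. By controllability there are actions $v^0,\dots,v^{n-1}$, depending on $(s,b)$, with

$$\sum_iB_{t_{sb}-i}v^i=A^{bL}f_s.$$

Applying $\pm v^i$ in the slots $t_{sb}-aH-nc-i$ contributes $\pm F^jf_s$ to (4). All these slots are free and distinct. The number of actions is at most $2nqP$, whatever the value of $J$. □

### 3.5. Proofs of Theorems 1 and 2

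*Reduction to (A0).* If $A$ is Schur stable, take $\mathcal U=\{0\}$. Otherwise split the system into a stable part $(A_s,B_s)$ and a controllable part $(A_u,B_u)$ whose eigenvalues have modulus at least one.

Each left eigenspace of $A_u$ has dimension at most $g$. By the Hautus test, $(A_u,B_uV)$ is therefore controllable for generic $V\in\mathbb R^{m\times g}$. We apply the lemmas to this pair and map the resulting actions by $V$. Its order is at most $n$, and the cardinality bounds below increase with the order. So we keep writing $n$ for it.

*From blocks to static feedback.* Let $\mathcal U_0$ be given by Lemma 2. Choose a norm on the stable subspace in which $A_s$ is a contraction. Let $K_s$ be a closed ball in this norm, centered at zero, of radius larger than

$$\max_{u\in\mathcal U_0}\|B_sVu\|/(1-\|A_s\|).$$

Every point of $K=\mathbb B_4\times K_s$ can then be steered in $H$ steps into a fixed compact set $K'\subset\operatorname{int}K$. Choose one such trajectory for each point. Let $K_t$ be the bounded set of their states at time $t$.

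Put $c_t=\gamma\sum_{i<t}\|A\|^i$, with $\gamma>0$ so small that $K'+\mathbb B_{c_H}\subset K$, and define

$$\Omega=\bigcup_{0\le t<H}(K_t+\mathbb B_{c_t}).$$

For each $x\in\Omega$, select a time $t<H$ and a chosen trajectory whose state at time $t$ is within $c_t$ of $x$. Let $\kappa(x)$ be the next action of that trajectory. Then (3) holds.

*Proof of Theorem 2.* Apply Lemma 4 with $L=\lceil C_3n^2\Lambda\rceil$. Then $\log_2(2nHMN\sigma)=O(\Lambda+\log_2C_3)$, so (8) holds for a large absolute constant $C_3$. Lemma 2 and the construction above give

$$N_{\rm inv}\le N+2L+1\le M+Cn^2\Lambda.$$

Lemma 1 gives the lower bound. □

*Proof of Theorem 1.* Put $\eta=\min\{1,\varepsilon\}$, so that $\eta\ge M^{-1/2}$. Apply Lemma 3 with $L=n\lceil C_4n^2\Lambda\rceil$. Then

$$H\le10C_4n^4\Lambda^2/\eta,\qquad N\le12MH,\qquad\log_2(2nHMN\sigma)=O\big(n(\Lambda+\log_2C_4)\big).$$

So (8) holds for a large absolute constant $C_4$, and we obtain $\mathcal U_0$, $\Omega$ and $\kappa$ as above.

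Choose $c>0$ with $c\Omega\subset\mathbb B_\omega$. Since all states and actions can be multiplied by $c$ at the end, it suffices to steer $\mathbb B_{R/c}$ into $\Omega$. Apply Lemma 5 to the projection of this ball along the stable subspace.

For an initial state $x_0$ of the unstable part, let $v$ be the input from Lemma 5, and put $y_0=x_0+\sum_kB_kv_{k-1}\in\mathbb B_1$. Let $u$ be the input obtained by applying Lemma 2 block after block, starting from $y_0$. It vanishes on the free slots, so $u+v$ takes values in $\mathcal U=\mathcal U_0\cup\mathcal U_1$.

By (4), the trajectory from $x_0$ under $u+v$ agrees, from time $t_1$ on, with the trajectory from $y_0$ under $u$. It therefore lies in $\mathbb B_4$ at all later block boundaries. The stable part is uniformly bounded at time $t_1$ and is then driven by $\mathcal U_0$ alone. It enters $K_s$ within a uniform time and stays there.

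Thus every point of $\mathbb B_{R/c}$ can be steered into $\Omega$ within a common time. At a point outside $\Omega$ from which $\Omega$ is reachable, let $\kappa$ choose an action that lowers the minimal number of steps needed. Elsewhere let $\kappa=0$. This static feedback has the required properties.

The number of actions is at most

$$
N+2L+1+6n^2\Lambda P=(1+\eta)M+O(\chi H)=(1+\eta)M+O(\varepsilon^2M/\eta).
$$

This is at most $(1+C\varepsilon)^2M$. Lemma 1 gives the lower bound. □

**Remark 1.** The input for one block can be selected by the nearest-action map of [1, 2]. In the coordinates of Section 2.3, one takes the point nearest to $-A^Hx_0$ among the finitely many admissible sums $\sum_kA^{H-k}Bu_{k-1}$.

**Remark 2.** Exponential convergence follows if a clock is allowed and the action set is extended logarithmically, as in [2]. Let $0<\zeta<1$, suppose that $(A/\zeta,B/\zeta)$ is stabilizable, and let $\kappa$ be the feedback of Theorem 1 for this pair. Then $u_t=\zeta^t\kappa(\zeta^{-t}x_t)$ gives $\|x_t\|\le\omega\zeta^t$ for all $x_0\in\mathbb B_R$ and all $t$ beyond a common time.

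## 4. Illustrative Example

Consider a chain of $n$ unstable units, actuated at one end. Let $A$ be tridiagonal, with $1.2$ on the diagonal and $0.05$ next to it. The system is controllable and has the simple eigenvalues $1.2+0.1\cos(k\pi/(n+1))$, $k=1,\dots,n$. Hence $g=1$, and $M$ is of order $\alpha^n$, where $\alpha=(1.2+\sqrt{1.43})/2\approx1.198$.

By Proposition 1, every design with a centered invariant ellipsoid needs at least $\frac14(M-1)\ln n$ actions. In contrast, the theorems give

$$
N_{\rm inv}=M+O(n^3),\qquad N_{\rm ps}(R,\omega)=M+O\big(n^3\sqrt M\big)\quad\text{for all }R,\omega>0 .
$$

Now remove the coupling and actuate every unit, so that $A=1.2I$, $B=I$ and $g=n$. A product grid needs at least $2^n$ actions. Here $(\chi/M)^{1/2}=\big(1-(1-1.2^{-2})^2\big)^{n/4}\le0.976^n$, and Theorem 1 gives

$$
N_{\rm ps}(R,\omega)=\big(1+O(n^3\,0.976^n)\big)\,1.2^n .
$$

For large $n$, about $0.263$ bits per unit therefore suffice to index the actions, which is the data-rate limit. These statements are asymptotic, and we have not optimized the constants.

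## 5. Conclusion

For stabilizable linear systems whose instability $M$ grows exponentially with the order, static state feedback with a fixed list of actions attains the data-rate bound asymptotically. The bound on the number of actions holds uniformly over the initial and target balls. When $g=1$, the number needed for robust invariance is determined up to an additive $O(n^2\log(2nM))$.

The results concern existence. They assume an exact model, and they give neither an efficient way to evaluate the feedback nor a uniform bound on the overshoot or the entrance time. It remains open whether the error in Theorem 2 can be made linear in $n$, and whether an additive error polynomial in $n$ and $\log M$ holds for arbitrary multiplicities.

## References

[1] M. Z. Almuzakki, B. Jayawardhana, A. Tanwani, Nearest neighbor control for practical stabilization of passive nonlinear systems, *Automatica* 141 (2022).

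[2] M. Z. Almuzakki, B. Jayawardhana, A. Tanwani, A. I. Vakis, Exponential stabilization of linear systems using nearest-action control with countable input set, arXiv:2412.02238 (2024).

[3] W. S. Wong, R. W. Brockett, Systems with finite communication bandwidth constraints II: Stabilization with limited information feedback, *IEEE Trans. Automat. Control* 44 (1999).

[4] G. N. Nair, R. J. Evans, Exponential stabilisability of finite-dimensional linear systems with limited data rates, *Automatica* 39 (2003).

[5] S. Tatikonda, S. Mitter, Control under communication constraints, *IEEE Trans. Automat. Control* 49 (2004).

[6] D. F. Delchamps, Stabilizing a linear system with quantized state feedback, *IEEE Trans. Automat. Control* 35 (1990).

[7] N. Elia, S. K. Mitter, Stabilization of linear systems with limited information, *IEEE Trans. Automat. Control* 46 (2001).

[8] F. Fagnani, S. Zampieri, Quantized stabilization of linear systems: Complexity versus performance, *IEEE Trans. Automat. Control* 49 (2004).

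[9] M. S. Tomar, M. Rungger, M. Zamani, Invariance feedback entropy of uncertain control systems, *IEEE Trans. Automat. Control* 66 (2021).

[10] E. Yuceel, T. Tchalakov, S. Mitra, Minimal information control invariance via vector quantization, arXiv:2604.03132 (2026).

[11] K. G. Hare, N. Sidorov, Multidimensional self-affine sets: Non-empty interior and the set of uniqueness, arXiv:1506.08714 (2015).

[12] D.-J. Feng, Z. Feng, Typical self-affine sets with non-empty interior, *Asian J. Math.* 27 (2023).

[13] K. J. Falconer, The Hausdorff dimension of self-affine fractals, *Math. Proc. Cambridge Philos. Soc.* 103 (1988).

[14] T. Jordan, M. Pollicott, K. Simon, Hausdorff dimension for randomly perturbed self affine attractors, *Comm. Math. Phys.* 270 (2007).

[15] C. A. Rogers, Lattice coverings of space, *Mathematika* 6 (1959).
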